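\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mthd}{Method}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\par\noindent\textbf{Step #1}: }

\begin{document}

\title{A Polynomial-Time Method for $\ell_1$-Contractions and $\ell_1$-Contractive Implicit Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a deterministic method that computes an $\epsilon$-fixed point of any $\ell_1$-nonexpansive self-map of $[0,1]^n$. The numbers of evaluations and bit operations are polynomial in $n$ and $\log(1/\epsilon)$. Applied to a modulus equation, it solves the implicit complementarity problem (ICP) to any accuracy in polynomial time when the system matrix $A$ is an $H_+$-matrix and the obstacle map contracts a weighted $\ell_1$-norm of $Az$, with weights that make $A$ column diagonally dominant. The contraction gap enters only through its logarithm. As a consequence, the problem ARRIVAL is in $\mathsf{P}$. We also show that the ICP with a $P$-matrix reduces in polynomial time to the $P$-matrix linear complementarity problem, provided that the Lipschitz matrix of the obstacle guarantees unique solvability and has a bounded number of nonzero entries per row.
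\end{abstract}

\section{Introduction}

Implicit complementarity problems go back to the work of Bensoussan and Lions on impulse control \cite{BL}; see also \cite{Pang}. For $A\in\R^{n\times n}$, $q\in\R^n$ and an obstacle map $\zeta:\R^n\to\R^n$, the problem ICP$(q,A,\zeta)$ asks for a vector $z$ with
\begin{equation}\label{icp}
Az+q\ge 0,\qquad z-\zeta(z)\ge 0,\qquad (z-\zeta(z))^T(Az+q)=0 .
\end{equation}
The case $\zeta=0$ is the linear complementarity problem (LCP) \cite{CPS}.

Bai \cite{Bai} developed modulus-based matrix splitting methods for the LCP in 2010, and Hong and Li \cite{HL} carried them over to the ICP in 2016. Zheng and Vong \cite{ZV} gave a modified scheme in 2019, and Li, Ding and Yin \cite{LDY} gave a two-sweep scheme in 2022. In 2023, Kumar, Deepmala and Das \cite{KDD} proposed a relaxation method with two diagonal parameter matrices, together with sufficient convergence conditions for $P$-matrices and $H_+$-matrices. Such conditions yield a contraction factor $1-\kappa$, and hence a bound of order $\kappa^{-1}\log(1/\epsilon)$ on the number of iterations. The gap $\kappa$ can be exponentially small in the length of the data. These results therefore do not decide whether the problem can be solved in polynomial time.

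The conditions in \cite{KDD} contain the matrix $|A|\Psi|A^{-1}|$, where $\Psi$ is a componentwise Lipschitz bound for $\zeta$. This matrix bounds the variation of $w\mapsto A\zeta(A^{-1}(w-q))$. In the modulus equation, that map acts on the negative part of the unknown, while $A$ acts on the positive part. The changes in the two parts add up exactly in the $\ell_1$-norm, which leads us to fixed points of $\ell_1$-contractions.

Fixed points of Euclidean contractions can be approximated in polynomial time by the ellipsoid method \cite{STW}. For the maximum norm, Chen, Li and Yannakakis \cite{CLY} proved in 2024 that polynomially many evaluations suffice. OpenAI obtained a polynomial-time algorithm for that norm in 2026; see the exposition of Fearnley \cite{Fe}. For the $\ell_1$-norm, Haslebacher, Lill, Schnider and Weber \cite{HLSW} proved a polynomial bound on the number of evaluations, but not on the work between them. Haslebacher \cite{Ha} showed that a polynomial-time algorithm for this norm would also answer the question of Dohrau et al.\ \cite{DGKMW} whether ARRIVAL is in $\mathsf{P}$. We know of no earlier polynomial time bound for either problem. The best bound for ARRIVAL known to us is $2^{O(\sqrt n\log n)}$ \cite{GHH}.

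We prove the following results.
\begin{enumerate}
\item An $\epsilon$-fixed point of an $\ell_1$-nonexpansive self-map of $[0,1]^n$, given by an evaluation oracle, can be computed in deterministic time polynomial in $n$ and $\log(1/\epsilon)$ (Theorem \ref{main} and Corollary \ref{nonexp}). No monotonicity, smoothness or sparsity is assumed.
\item The ICP with an $H_+$-matrix can be solved to accuracy $\epsilon$ in polynomial time under the $\ell_1$ conditions \eqref{H1} and \eqref{H2} below (Theorem \ref{Hplus}). These conditions are weaker than those of \cite[Theorem 4.2]{KDD}. It follows that ARRIVAL is in $\mathsf{P}$ (Corollary \ref{arrival}).
\item Suppose that $(A,\Psi)$ guarantees a unique solution for every $q$ and every $\Psi$-Lipschitz obstacle, and that $\Psi$ has a bounded number of nonzero entries per row. Then approximating the solution reduces in polynomial time to the $P$-matrix LCP (Theorem \ref{Pcase}).
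\end{enumerate}

Our method keeps a nonuniform grid with polynomially many points on each axis. It finds a cell on which a convex combination of residuals nearly vanishes, and then bisects the sides of that cell. Unless the solution has been reached, one of these sides contains the corresponding coordinate of the solution. We never need to know which one.

Cells of this kind are familiar from simplicial fixed-point methods \cite{Scarf}, and grid refinement is used in separable optimization \cite{HS}. Charging each round to one unknown part of the solution recalls the argument of Clarkson \cite{Cl}. The thresholds in our search for a cell are related to excess scaling for network flows \cite{AO}.

Section 2 fixes the notation and recalls the relaxation method. Section 3 contains the fixed-point equation and the new method. Section 4 proves the complexity bounds, and Section 5 concludes.

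\section{Preliminaries}

We use the following notation and conventions.
\begin{itemize}
\item Inequalities, absolute values and minima of vectors and matrices are componentwise. We write $x^\pm=(|x|\pm x)/2$ and $e=(1,\dots,1)^T$.
\item $D$ is the diagonal part of $A$, and $\langle A\rangle=|D|-|A-D|$ is the comparison matrix.
\item For $v>0$ we put $V=\operatorname{diag}(v)$ and $\|x\|_v=\|Vx\|_1$.
\item Numerical data are rational, and their \emph{size} is their binary length.
\item Nonlinear maps are given by oracles. For a rational point and an integer $k\ge0$, the oracle returns each component of the value as a multiple of $2^{-k}$, with error at most $2^{-k}$. \emph{Polynomial time} means polynomially many bit operations and oracle calls, with polynomially bounded $k$.
\item The data of an ICP include an integer upper bound on $\|\zeta(0)\|_\infty$.
\end{itemize}

\begin{defn}\cite{BP,CPS}
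A square matrix is a \emph{$P$-matrix} if its principal minors are positive. It is an \emph{$M$-matrix} if it has nonpositive off-diagonal entries and a nonnegative inverse. It is an \emph{$H_+$-matrix} if its diagonal is positive and its comparison matrix is an $M$-matrix.
\end{defn}

\begin{defn}
Let $\Psi\ge0$ be an $n\times n$ matrix. The map $\zeta$ is \emph{$\Psi$-Lipschitz} if $|\zeta(z)-\zeta(z')|\le\Psi|z-z'|$ for all $z,z'$. The pair $(A,\Psi)$ is \emph{regular} if every matrix in
\[
\mathcal J=\{\Theta A+(I-\Theta)(I-B):\ \Theta\text{ diagonal},\ 0\le\Theta\le I,\ |B|\le\Psi\}
\]
is nonsingular.
\end{defn}

The set $\mathcal J$ is connected and contains $I$. For a regular pair, all its members therefore have positive determinant. Taking $B=0$ shows that $A$ is then a $P$-matrix.

\begin{lem}\label{Mlem}\cite{BP}
A square matrix $X$ with nonpositive off-diagonal entries is an $M$-matrix if and only if $v^TX>0$ for some $v>0$.
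\end{lem}

\begin{lem}\label{LP}\cite{Sch}
A solution of a feasible system of rational linear inequalities can be found in polynomial time. If the solution set is bounded, a vertex that minimizes a given rational linear function can also be found in polynomial time.
\end{lem}

The next lemma is a Lipschitz form of the row $\mathcal W$-property of \cite{SG}. The solutions of \eqref{icp} are the zeros of $H(z)=\min\{Az+q,\,z-\zeta(z)\}$.

\begin{lem}\label{reg}
The pair $(A,\Psi)$ is regular if and only if ICP$(q,A,\zeta)$ has exactly one solution for every $q$ and every $\Psi$-Lipschitz $\zeta$. For a regular rational pair, one can compute in polynomial time a number $K\ge\max_{J\in\mathcal J}\|J^{-1}\|_\infty$, and
\begin{equation}\label{errb}
\|z-z'\|_\infty\le K\|H(z)-H(z')\|_\infty\quad\text{for all }z,z'.
\end{equation}
\end{lem}

\begin{proof}
A vector $a$ with $|a|\le\Psi|y|$ can be written as $By$ with $|B|\le\Psi$. For scalars, $\min\{s,t\}-\min\{s',t'\}$ is a convex combination of $s-s'$ and $t-t'$. Hence $H(z)-H(z')=J(z-z')$ for some $J\in\mathcal J$.

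For a regular pair this gives \eqref{errb}. Thus $H$ is continuous and injective, and its image is closed. The image is also open by invariance of domain, so $H$ is bijective. The determinant on $\mathcal J$ is affine in each entry of $\Theta$ and of $B$ separately. Its minimum is therefore attained with all $\Theta_{ii}\in\{0,1\}$ and all $B_{ij}=\pm\Psi_{ij}$. This minimum is at least $Z^{-n}$, where $Z$ is a common denominator of $A$ and $\Psi$. Cramer's rule now gives $K$.

Conversely, let $Jy=0$ with $J\in\mathcal J$ and $y\neq0$. The vectors $s=Ay$ and $t=(I-B)y$ satisfy $s_it_i\le0$ for all $i$. For $q=s^-$ and $\zeta(z)=Bz-t^-$, both $0$ and $y$ solve \eqref{icp}.
\end{proof}

We now recall the relaxation modulus-based method.

\begin{mthd}\label{old}\cite{KDD}
Let $A=M-N$. Let $\Omega_1,\Omega_2$ be positive diagonal matrices, $\phi$ a diagonal matrix and $\gamma>0$. Starting from $x^{(0)}$, repeat the following steps.
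\step{1}Solve $Az^{(k)}=\gamma^{-1}\Omega_2(|x^{(k)}|-x^{(k)})-q$.
\step{2}Compute $x^{(k+1)}$ from
\[
(\Omega_2+(M+\phi)\Omega_1)x^{(k+1)}=(N+\phi)\Omega_1x^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-\gamma A\zeta(z^{(k)})-\gamma q .
\]
\end{mthd}

\section{Main results}

We first write the ICP as a fixed-point equation for an $\ell_1$-contraction. Let $A$ have positive diagonal. Assume that, for some $v>0$ and $\kappa\in(0,1)$,
\begin{align}
\sum_{i\ne j}v_i|a_{ij}|&\le(1-\kappa)v_ja_{jj} &&\text{for all }j,\label{H1}\\
\|A(\zeta(z)-\zeta(z'))\|_v&\le(1-\kappa)\|A(z-z')\|_v &&\text{for all }z,z'.\label{H2}
\end{align}
By Lemma \ref{Mlem}, condition \eqref{H1} holds for some $v$ and $\kappa$ exactly when $A$ is an $H_+$-matrix. In particular, $A$ is nonsingular.

\begin{thm}\label{equiv}
Let $A$ have positive diagonal, and assume \eqref{H1} and \eqref{H2}. Put $z(x)=A^{-1}(V^{-1}x^--q)$ and
\[
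T(x)=\bigl(I-VA(VD)^{-1}\bigr)x^+-V\bigl(A\zeta(z(x))+q\bigr).
\]
Then $\|T(x)-T(x')\|_1\le(1-\kappa)\|x-x'\|_1$ for all $x,x'$. If $x^*$ is the fixed point of $T$, then $z^*=z(x^*)$ is the unique solution of ICP$(q,A,\zeta)$.
\end{thm}

\begin{proof}
By \eqref{H1}, each column of $I-VA(VD)^{-1}$ has $\ell_1$-norm at most $1-\kappa$. Together with \eqref{H2}, this gives
\[
\|T(x)-T(x')\|_1\le(1-\kappa)\bigl(\|x^+-(x')^+\|_1+\|x^--(x')^-\|_1\bigr)=(1-\kappa)\|x-x'\|_1 .
\]
Next, we have
\[
x-T(x)=VA\bigl[(VD)^{-1}x^++\zeta(z(x))-z(x)\bigr].
\]
At a fixed point, $z=z(x)$ therefore satisfies $z-\zeta(z)=(VD)^{-1}x^+$ and $Az+q=V^{-1}x^-$. So $z$ solves \eqref{icp}. Conversely, if $z$ solves \eqref{icp}, then $x=VD(z-\zeta(z))-V(Az+q)$ satisfies $z(x)=z$ and $T(x)=x$.
\end{proof}

The map $T$ is one step of Method \ref{old} with $M=D$, $\phi=0$, $\gamma=2$ and $\Omega_2=D\Omega_1=V^{-1}$. Iterating it can be slow. For $n=1$, $A=1$, $q=0$, $\zeta(z)=(1-\kappa)z+\kappa$ and $x^{(0)}=0$, the error of $z^{(k)}$ is exactly $(1-\kappa)^k$. Also, the factor in \eqref{H2} cannot be replaced by $1$, since \eqref{icp} has no solution for $\zeta(z)=z+e$.

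We now describe a method for an arbitrary map $g:[0,1]^n\to[0,1]^n$ with
\begin{equation}\label{contr}
\|g(y)-g(y')\|_1\le(1-\kappa)\|y-y'\|_1 .
\end{equation}
For $\epsilon\in(0,1)$, put
\[
\ell=\Bigl\lceil\log_2\frac{18n}{\kappa\epsilon}\Bigr\rceil,\qquad \eta=2^{-\ell}.
\]
We evaluate $g$ only on the lattice $\eta\mathbb Z^n\cap[0,1]^n$. Let $h(y)$ be the answer of the oracle at precision $2^{-2\ell}$, clipped to $[0,1]^n$ and stored for reuse. Then $\|h(y)-g(y)\|_1\le n\eta^2\le\kappa\eta/2$. Distinct lattice points are at distance at least $\eta$, so
\begin{equation}\label{hnon}
\|h(y)-h(y')\|_1\le\|y-y'\|_1 .
\end{equation}

A \emph{grid} consists of sets $G_1,\dots,G_n\subset\eta\mathbb Z\cap[0,1]$, each containing $0$ and $1$. A \emph{cell} is a box $Q=\prod_j[\alpha_j,\beta_j]$, where $\alpha_j<\beta_j$ are consecutive points of $G_j$. For a probability vector $\pi$ on the corners of a cell, the \emph{mean residual} is
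\[
r(\pi)=\sum_y\pi(y)\,(h(y)-y).
\]
Only the nonzero entries of $\pi$ are stored.

\begin{mthd}[Grid refinement]\label{outer}\leavevmode
\step{0}Set $G_j=\{0,1\}$ for all $j$.
\step{1}Use Method \ref{inner} to find a cell $Q$ and a probability vector $\pi$ on its corners with $\|r(\pi)\|_1\le\eta$.
\step{2}If a point $y$ in the support of $\pi$ has $\|h(y)-y\|_1\le\epsilon/2$, return $y$.
\step{3}For every $j$ with $\beta_j-\alpha_j>\eta$, add $(\alpha_j+\beta_j)/2$ to $G_j$. Go to Step 1.
\end{mthd}

The search in Step 1 maintains $Q$, $\pi$, a number $\rho>0$, a set $S$ of active coordinates, and signs $\sigma_j\in\{-1,1\}$ for $j\in S$. We always write $\theta=\rho/(n+1)$. The search preserves the conditions
\begin{equation}\label{inv}
\|r(\pi)\|_1\le\rho,\qquad \|r(\pi)\|_1-\sigma_jr_j(\pi)\le\rho-\theta\quad(j\in S).
\end{equation}
Thus the $j$th component of the mean residual keeps the sign $\sigma_j$ until the norm has fallen to $\rho-\theta$.

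For $j\in S$, the \emph{rear face} of $Q$ in coordinate $j$ is $\{y_j=\alpha_j\}$ if $\sigma_j=1$, and $\{y_j=\beta_j\}$ if $\sigma_j=-1$. The opposite face is the \emph{front face}. Let $p_j(\pi)$ be the mass of $\pi$ on the rear face. For a corner $y$ on the rear face, let $y^{[j]}$ be the corner that differs from $y$ only in coordinate $j$.

\begin{mthd}[Search for a cell]\label{inner}\leavevmode
\step{0}Take any cell $Q$, and let $\pi$ be the unit mass at one of its corners. Set $\rho=n$ and $S=\emptyset$.
\step{1}If $\rho\le\eta$, return $(Q,\pi)$. Otherwise, if $\|r(\pi)\|_1\le\rho-\theta$, replace $\rho$ by $\rho-\theta$, set $S=\emptyset$ and repeat Step 1.
\step{2}If $|r_j(\pi)|\ge\theta$ for some $j\notin S$, add one such $j$ to $S$, set $\sigma_j=\operatorname{sign}r_j(\pi)$ and go to Step 1.
\step{3}If $p_j(\pi)=0$ for some $j\in S$, replace $Q$ by the adjacent cell across its front face in coordinate $j$. Keep $\pi$ and go to Step 1.
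\step{4}Let $Y$ consist of the points $y$ in the support of $\pi$ and their neighbours $y^{[j]}$, $j\in S$, whenever these are defined. Let $\Pi$ be the polytope of pairs $(\pi',t)$, where $\pi'$ is a probability vector on $Y$, $t\in\R^n$, and
\[
-t\le r(\pi')\le t,\qquad e^Tt\le\rho,\qquad e^Tt-\sigma_jr_j(\pi')\le\rho-\theta\quad(j\in S).
\]
Compute vertices of $\Pi$ that minimize $e^Tt$, and each of $r_j(\pi')$ and $-r_j(\pi')$ for $j\notin S$. If one of them has $\|r(\pi')\|_1\le\rho-\theta$, or $|r_j(\pi')|\ge\theta$ for some $j\notin S$, select it. Otherwise select a vertex that minimizes
\[
\sum_{j\in S}\frac{p_j(\pi')}{p_j(\pi)} .
\]
Replace $\pi$ by the selected $\pi'$ and go to Step 1.
\end{mthd}

The projection of $\Pi$ onto the $\pi'$ variables consists exactly of the probability vectors on $Y$ that satisfy \eqref{inv}. It contains the current $\pi$, and every step preserves \eqref{inv}.

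Step 3 never leaves the cube. Indeed, at that step $\|r(\pi)\|_1>\rho-\theta$, so $\sigma_jr_j(\pi)>0$ by \eqref{inv}. All the mass lies on the front face. If that face were on the boundary of the cube, then $h(y)\in[0,1]^n$ would give $\sigma_jr_j(\pi)\le0$.

\section{Convergence analysis}

We first show that Step 4 of Method \ref{inner} always makes progress.

\begin{lem}\label{progress}
Whenever Step 4 is reached, there is a probability vector $\pi'$ on $Y$ that satisfies \eqref{inv} and at least one of the following:
\begin{enumerate}
\item[(a)] $\|r(\pi')\|_1\le\rho-\theta$;
\item[(b)] $|r_j(\pi')|\ge\theta$ for some $j\notin S$;
\item[(c)] $\sum_{j\in S}p_j(\pi')/p_j(\pi)\le|S|-1/n$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $r=r(\pi)$ and $p_j=p_j(\pi)$. Since Steps 1--3 did not apply, we have $\|r\|_1>\rho-\theta=n\theta$, the set $S$ is nonempty, and $p_j>0$ for $j\in S$. After reflecting coordinates of the cube, we may assume that $\sigma_j=1$ for all $j\in S$. Then $r_j>0$ for $j\in S$, by \eqref{inv}.

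Choose $\tau_j\in[0,1/n]$ for $j\in S$. Simultaneously for all $j\in S$ and all $y$ on the rear face in coordinate $j$, move the mass $\tau_j\pi(y)$ from $y$ to $y^{[j]}$. The result is a probability vector $\pi'$ on $Y$ with
\begin{equation}\label{pj}
p_j(\pi')=(1-\tau_j)p_j\qquad(j\in S).
\end{equation}
Put $\Delta_j=\beta_j-\alpha_j$, $x_j=\tau_jp_j\Delta_j$ and $c_j=p_j\Delta_j/n$. Let $B$ be the $n\times|S|$ matrix with columns
\[
\frac1{p_j\Delta_j}\sum_{y:\,y_j=\alpha_j}\pi(y)\bigl(h(y^{[j]})-h(y)\bigr),\qquad j\in S.
\]
By \eqref{hnon}, every column has $\ell_1$-norm at most $1$. Extending $x$ by zero outside $S$, we have
\[
r(\pi')=r+Bx-x .
\]
Every $x\in\R^S$ with $0\le x\le c$ arises in this way.

Let $B^+$ and $B^-$ be the entrywise positive and negative parts of the $S\times S$ block of $B$. Put $u_j=(r_j-\theta)^+$ for $j\in S$. By Brouwer's theorem on the box $[0,c]$, there is an $x$ with
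\begin{equation}\label{push}
x=\min\{c,\ B^+x+u\}.
\end{equation}
Put $\lambda=\|B^-x\|_1$ and $r^s=r+s(Bx-x)$ for $0\le s\le1$. Each $r^s$ is the mean residual of the probability vector associated with $sx$. Since $x\le B^+x+u$,
\begin{equation}\label{low}
r^s_j\ge r_j-su_j-s\lambda\ge\min\{r_j,\theta\}-s\lambda\qquad(j\in S).
\end{equation}

Define $\Phi(w)=\sum_{j\in S}w_j+\sum_{j\notin S}|w_j|$, so that $\Phi(r)=\|r\|_1$. The bound on the columns of $B$ gives
\[
\|B^+x\|_1+\lambda+\sum_{j\notin S}|(Bx)_j|\le\|x\|_1 .
\]
Also $\sum_{j\in S}(Bx)_j=\|B^+x\|_1-\lambda$. Therefore
\begin{equation}\label{drop}
\Phi(r^s)\le\|r\|_1-2s\lambda\le\rho .
\end{equation}
Combining \eqref{low} and \eqref{drop} with both parts of \eqref{inv}, we obtain
\begin{equation}\label{keep}
\Phi(r^s)-r_j^s\le\|r\|_1-\min\{r_j,\theta\}\le\rho-\theta\qquad(j\in S).
\end{equation}
Suppose that $\Phi(r^s)\ge\rho-\theta$. Then \eqref{keep} gives $r^s_j\ge0$ for $j\in S$, so $\Phi(r^s)=\|r^s\|_1$. By \eqref{drop} and \eqref{keep}, the associated probability vector satisfies \eqref{inv}.

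If $\Phi(r^1)\le\rho-\theta$, continuity gives an $s$ with $\Phi(r^s)=\rho-\theta$, and (a) holds. Otherwise take $s=1$. If $x_j=c_j$ for some $j$, then $\tau_j=1/n$, and (c) follows from \eqref{pj}. In the remaining case, \eqref{push} gives $x=B^+x+u$. Hence $0\le r^1_j\le r_j-u_j\le\theta$ for all $j\in S$. Since $\|r^1\|_1>n\theta$, some $j\notin S$ has $|r^1_j|>\theta$, which is (b).
\end{proof}

The vector $x$ in \eqref{push} is used only in the proof. The method solves only the linear programs of Step 4.

\begin{lem}\label{innercost}
If each $G_j$ has at most $n\ell+2$ points, then Method \ref{inner} returns a pair $(Q,\pi)$ with $\|r(\pi)\|_1\le\eta$ after $O(n^6\ell^4)$ executions of Step 4. Each execution uses $O(n^2)$ values of $h$ and a number of bit operations polynomial in $n$ and $\ell$.
\end{lem}

\begin{proof}
Call a period during which $\rho$ is constant a \emph{phase}. In phase $k=0,1,\dots$ we have $\rho=n(n/(n+1))^k$, so there are $O(n\ell)$ phases. Step 2 applies at most $n$ times in a phase. A sign $\sigma_j$ does not change within a phase, so the cell moves in only one direction along each axis. Thus Step 3 applies at most $n(n\ell+1)$ times in a phase. Altogether, Steps 1--3 change the state $O(n^3\ell^2)$ times.

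The polytope $\Pi$ has $|Y|+n$ variables and at most $3n+2$ constraints besides $\pi'\ge0$. At a vertex, $\pi'$ therefore has at most $2n+2$ nonzero entries. In particular, $|Y|=O(n^2)$ throughout.

These nonzero entries and $t$ solve a nonsingular linear system of order at most $3n+2$. Its coefficients are multiples of $2^{-2\ell}$ in $[-1,1]$, and its right-hand side has the common denominator $(n+1)^{k+1}$. By Cramer's rule, the entries of a vertex have a common denominator at most $2^\mu$, where $\mu=O(n\ell^2)$. This bound does not depend on the earlier weights $\pi(y)$, because they occur only in the objective function. The cost of one execution now follows from Lemma \ref{LP}.

Consider consecutive executions of Step 4, with inputs $\pi_0,\dots,\pi_m$, between which Steps 1--3 do not apply. In each of the first $m$ executions, neither (a) nor (b) of Lemma \ref{progress} was attainable. So the selected vertex satisfies (c). Since $a\le\exp(a-1)$ for $a\ge0$,
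\[
\prod_{j\in S}\frac{p_j(\pi_{i+1})}{p_j(\pi_i)}\le\exp(-1/n)\qquad(0\le i<m).
\]
Each $p_j(\pi_m)$ is positive, and hence at least $2^{-\mu}$. It follows that $2^{-n\mu}\le\exp(-m/n)$, so $m\le n^2\mu=O(n^3\ell^2)$.

Multiplying the two counts gives $O(n^6\ell^4)$. On termination, $\|r(\pi)\|_1\le\rho\le\eta$.
\end{proof}

\begin{thm}\label{main}
Let $\kappa,\epsilon\in(0,1)$, and let $g:[0,1]^n\to[0,1]^n$ satisfy \eqref{contr}. Method \ref{outer} stops after at most $n\ell+1$ rounds, where $\ell=\lceil\log_2(18n/(\kappa\epsilon))\rceil$, and returns a point $y$ with $\|g(y)-y\|_1\le\epsilon$. It uses $O(n^9\ell^5)$ evaluations of $g$ and a number of bit operations polynomial in $n$ and $\ell$.
\end{thm}

\begin{proof}
Let $y^*$ be the fixed point of $g$. Call a round \emph{useful} if its cell satisfies
\[
\alpha_j<y^*_j<\beta_j\quad\text{and}\quad\beta_j-\alpha_j>\eta\qquad\text{for some }j.
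\]
Unless the method stops, this side is bisected in Step 3 and never occurs again. For each $j$, at most $\ell$ dyadic subintervals of $[0,1]$ of length greater than $\eta$ have $y^*_j$ in their interior. Thus at most $n\ell$ useful rounds reach Step 3.

We show that the method stops in any round that is not useful. Put $s_j=1$ if $y_j^*\ge\beta_j$, and $s_j=-1$ otherwise. Let $y$ be a corner of $Q$. If $y_j^*\notin(\alpha_j,\beta_j)$, then $s_j(y^*_j-y_j)=|y^*_j-y_j|$. Otherwise the side has length $\eta$, and $s_j(y_j^*-y_j)\ge|y_j^*-y_j|-2\eta$. Hence
\begin{align*}
s^T(h(y)-y)&=s^T(y^*-y)+s^T(g(y)-g(y^*))+s^T(h(y)-g(y))\\
&\ge\kappa\|y-y^*\|_1-2n\eta-\eta/2 .
\end{align*}
The vector $s$ is the same for all corners. Averaging with respect to $\pi$, and using $\|r(\pi)\|_1\le\eta$, gives
\[
\kappa\sum_y\pi(y)\|y-y^*\|_1\le4n\eta .
\]
Some point $y$ in the support therefore has $\|y-y^*\|_1\le4n\eta/\kappa$. For this point,
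\[
\|h(y)-y\|_1\le2\|y-y^*\|_1+\eta/2\le9n\eta/\kappa\le\epsilon/2 ,
\]
so the test in Step 2 succeeds. Any point that passes the test has $\|g(y)-y\|_1\le\epsilon/2+\eta/2\le\epsilon$.

There are thus at most $n\ell+1$ rounds. Each round adds at most one point to each $G_j$, so Lemma \ref{innercost} applies in every round and gives the stated costs.
\end{proof}

By \eqref{contr}, the returned point also satisfies $\|y-y^*\|_1\le\epsilon/\kappa$.

\begin{coro}\label{nonexp}
Let $f:[0,1]^n\to[0,1]^n$ satisfy $\|f(y)-f(y')\|_1\le\|y-y'\|_1$, and let $\epsilon\in(0,1)$. A point $y$ with $\|f(y)-y\|_1\le\epsilon$ can be computed in deterministic time polynomial in $n$ and $\log(1/\epsilon)$.
\end{coro}

\begin{proof}
Apply Theorem \ref{main} with accuracy $\epsilon/2$ to $g=(1-\kappa)f$, where $\kappa=\epsilon/(2n)$. We have $\|f(y)-g(y)\|_1\le\kappa n=\epsilon/2$.
\end{proof}

We now return to the ICP with an $H_+$-matrix.

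\begin{thm}\label{Hplus}
Let $A$ have positive diagonal, and let $v$ and $\kappa$ be given such that \eqref{H1} and \eqref{H2} hold. Let $z^*$ be the solution of ICP$(q,A,\zeta)$. A vector $z$ with $\|z-z^*\|_1\le\epsilon$ can be computed in deterministic time polynomial in the size of the data and of $v$, in $\log(1/\kappa)$ and in $\log(1/\epsilon)$.
\end{thm}

\begin{proof}
By Theorem \ref{equiv} and \eqref{H2},
\[
\|x^*\|_1\le\|T(0)\|_1/\kappa\le(\|A\zeta(0)\|_v+2\|q\|_v)/\kappa .
\]
We can thus compute an integer $R\ge\max\{1,\|x^*\|_1\}$ of polynomial size. Clip the values of $T$ to $[-R,R]^n$, and rescale this cube to $[0,1]^n$. Clipping does not increase $\ell_1$-distances. The resulting map $g$ therefore satisfies \eqref{contr}, and its fixed point corresponds to $x^*$. An evaluation of $g$ needs one linear solve with $A$ and one evaluation of $\zeta$ at polynomial precision.

Theorem \ref{main}, with accuracy $\epsilon'$, gives a point $x$ with $\|x-x^*\|_1\le2R\epsilon'/\kappa$. Finally,
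\[
\|z(x)-z^*\|_1\le\|(VA)^{-1}\|_1\,\|x-x^*\|_1 .
\]
It is enough to take $\epsilon'=\min\{1/2,\ \kappa\epsilon/(2R\|(VA)^{-1}\|_1)\}$.
\end{proof}

For $\Psi$-Lipschitz obstacles, the weights and the gap can be computed from the data.

\begin{coro}\label{psi}
Let $A$ have positive diagonal, let $\zeta$ be $\Psi$-Lipschitz, and put $G=|A|\Psi|A^{-1}|$. Suppose that some $v>0$ satisfies
\begin{equation}\label{common}
v^T\langle A\rangle>0,\qquad v^TG<v^T .
\end{equation}
Then the ICP can be solved to accuracy $\epsilon$ in time polynomial in $\log(1/\epsilon)$ and the size of the data, including $\Psi$.
\end{coro}

\begin{proof}
By homogeneity and Lemma \ref{LP}, we can compute $v\ge e$ with $\langle A\rangle^Tv\ge e$ and $(I-G^T)v\ge e$. Put $\kappa=1/\max_j\{2,v_j,v_ja_{jj}\}$. Then \eqref{H1} holds, and $v^TG\le(1-\kappa)v^T$. Since $|A(\zeta(z)-\zeta(z'))|\le G|A(z-z')|$, condition \eqref{H2} also holds. Now apply Theorem \ref{Hplus}.
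\end{proof}

The hypotheses of \cite[Theorem 4.2]{KDD} imply \eqref{common}. They require that $\Omega_2\ge D\Omega_1$ and that $(\langle M\rangle-|N|)\Omega_1-2G\Omega_2$ be an $M$-matrix. Since $\langle M\rangle-|N|\le\langle A\rangle$, Lemma \ref{Mlem} gives $v>0$ with
\[
0\le2v^TG\Omega_2<v^T\langle A\rangle\Omega_1\le v^T\Omega_2 .
\]

We next consider ARRIVAL \cite{DGKMW}. A directed graph has two terminals and $n$ other vertices. Each nonterminal vertex $u$ has two successors $s_0(u)$ and $s_1(u)$, and a path to some terminal. A token starts at a nonterminal vertex $o$. On its successive visits to $u$, it leaves alternately for $s_0(u)$ and $s_1(u)$, beginning with $s_0(u)$. The task is to decide at which terminal it stops. The reduction below is that of Haslebacher \cite{Ha}, written as an ICP.

\begin{coro}\label{arrival}
ARRIVAL can be decided in deterministic polynomial time.
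\end{coro}

\begin{proof}
If a successor of $u$ is entered at most $m$ times, then $u$ is visited at most $2m+1$ times. By induction on the distance to a terminal, the walk ends. Its vector $z^0$ of visit counts satisfies $\|z^0\|_1\le X$, where $X=n2^{n+1}$.

Let $\chi_0$ and $\chi_1$ vanish on $(-\infty,0]$ and interpolate linearly the values $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$, respectively, at the integers $k\ge0$. For each vertex $w$, consider the quantity
\[
[w=o]+\sum_{(u,i):\,s_i(u)=w}\chi_i(z_u).
\]
Collect these quantities in $f(z)\in\R^n$ for the nonterminals and in $b(z)\in\R^2$ for the terminals. Then $f(z^0)=z^0$, and $b(z^0)$ is the unit vector that indicates the answer. Both $\chi_i$ are nondecreasing and $\chi_0(t)+\chi_1(t)=t^+$. Hence
\begin{equation}\label{flow}
\|f(z)-f(z')\|_1+\|b(z)-b(z')\|_1\le\|z-z'\|_1 .
\end{equation}

Take $A=I$, $q=0$, $v=e$, $\kappa=1/(16X)$ and $\zeta=(1-\kappa)f$. Conditions \eqref{H1} and \eqref{H2} hold. Since $\zeta\ge0$, the solution satisfies $z^*=(1-\kappa)f(z^*)$. By \eqref{flow},
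\[
\|z^*-z^0\|_1\le(1-\kappa)\|z^*-z^0\|_1+\kappa\|z^0\|_1 .
\]
Thus $\|z^*-z^0\|_1\le X$ and $\|f(z^*)\|_1\le2X$. Using \eqref{flow} again, we get
\[
\|b(z^*)-b(z^0)\|_1\le\|z^*-z^0\|_1-\|f(z^*)-z^0\|_1\le\kappa\|f(z^*)\|_1\le1/8 .
\]
Theorem \ref{Hplus} gives, in polynomial time, a vector $z$ with $\|z-z^*\|_1\le1/8$. Then $\|b(z)-b(z^0)\|_1\le1/4$, which determines the answer.
\end{proof}

Finally, we consider $P$-matrices. Grid refinement applies to every regular pair, and by Lemma \ref{reg} these are exactly the pairs that guarantee unique solvability. The search for a cell is now replaced by an LCP.

\begin{thm}\label{Pcase}
Fix an integer $d$. Let $(A,\Psi)$ be regular, let each row of $\Psi$ have at most $d$ nonzero entries, and let $\zeta$ be $\Psi$-Lipschitz. Given an oracle for the $P$-matrix LCP, a vector $y$ with $\|y-z^*\|_\infty\le\epsilon$ can be computed in deterministic time polynomial in $\log(1/\epsilon)$ and the size of the data, including $\Psi$. In particular, polynomially many evaluations of $\zeta$ suffice.
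\end{thm}

\begin{proof}
Compute $K$ as in Lemma \ref{reg}. By \eqref{errb}, we can compute an integer $R\ge1$ of polynomial size with $\|z^*\|_\infty\le R$. Put $C_0=1+\|A\|_\infty+2\|\Psi\|_\infty$. Let $m\ge0$ be the least integer such that $\delta=2R\,2^{-m}$ satisfies $3C_0^2K^2\delta\le\epsilon$.

Start with $G_j=\{-R,R\}$ for all $j$. In each round, form the McShane extension \cite{Mc}
\[
\hat\zeta_i(y)=\min_c\Bigl\{\tilde\zeta_i(c)+\sum_{j:\,\Psi_{ij}>0}\Psi_{ij}|y_j-c_j|\Bigr\}.
\]
Here $c$ ranges over the product of those $G_j$ with $\Psi_{ij}>0$, and $\tilde\zeta_i(c)$ approximates $\zeta_i(c)$ within $\delta$. This is well defined because $\zeta_i$ depends only on these coordinates. The map $\hat\zeta$ is $\Psi$-Lipschitz, and $|\hat\zeta(c)-\zeta(c)|\le\delta e$ at every grid point $c$.

Compute the solution $y$ of ICP$(q,A,\hat\zeta)$, and evaluate $\|H(y)\|_\infty$ within $\delta$. Stop if the computed value is at most $2C_0^2K\delta$. In that case \eqref{errb} gives $\|y-z^*\|_\infty\le3C_0^2K^2\delta\le\epsilon$. Otherwise, for each $j$, bisect the grid interval that has $y_j$ in its interior, if there is one and its length exceeds $\delta$.

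As in Theorem \ref{main}, at most $nm$ rounds bisect an interval that has the corresponding $z_j^*$ in its interior. Consider a round in which, for every $j$, no grid interval longer than $\delta$ has both $y_j$ and $z_j^*$ in its interior. For each $j$, either a grid point lies weakly between $y_j$ and $z_j^*$, or both lie in a grid interval of length $\delta$. So some grid point $c$ satisfies
\[
|y-c|+|c-z^*|\le|y-z^*|+2\delta e .
\]
Comparing both maps with their values at $c$, we obtain
\[
|\hat\zeta(y)-\zeta(z^*)|\le\Psi|y-z^*|+C_0\delta e .
\]
Hence $\hat\zeta(y)-\zeta(z^*)=B(y-z^*)+\xi$ with $|B|\le\Psi$ and $\|\xi\|_\infty\le C_0\delta$. Subtracting the two minimum equations gives $J(y-z^*)=(I-\Theta)\xi$, where $J=\Theta A+(I-\Theta)(I-B)\in\mathcal J$. Thus $\|y-z^*\|_\infty\le C_0K\delta$ and $\|H(y)\|_\infty\le C_0^2K\delta$, so the method stops. There are therefore at most $nm+1$ rounds.

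It remains to write ICP$(q,A,\hat\zeta)$ as a $P$-matrix LCP. We use the standard passage from piecewise linear systems to LCPs \cite{GBRS}. By the identities $|a|=2a^+-a$ and $\min\{a,b\}=a-(a-b)^+$, the map $\hat H(y)=\min\{Ay+q,\,y-\hat\zeta(y)\}$ is computed by affine operations and $O(n(d+1)(nm+2)^d)$ positive parts. List the arguments of these positive parts in a vector $x$, in their order of evaluation. Then
\[
u=x^+,\qquad x=Cy+Eu+c_1,\qquad \hat H(y)=Py+Fu+c_2,
\]
with $E$ strictly lower triangular.

Replace $u=x^+$ by $u=\Lambda x$, where $\Lambda$ is diagonal and $0\le\Lambda\le I$. Each absolute value becomes multiplication by a number in $[-1,1]$, and each minimum becomes a convex combination. Therefore the resulting linear part
\[
J(\Lambda)=P+F\Lambda(I-E\Lambda)^{-1}C
\]
belongs to $\mathcal J$. In particular, $P=J(0)$ is nonsingular. Eliminating $y=-P^{-1}(Fu+c_2)$ turns $\hat H(y)=0$ into the LCP
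\[
u\ge0,\qquad u-x=Wu+CP^{-1}c_2-c_1\ge0,\qquad u^T(u-x)=0,
\]
where $W=I-E+CP^{-1}F$. Since $\det(I-E\Lambda)=1$, we have
\[
\det(I-\Lambda+W\Lambda)=\det J(\Lambda)/\det P>0 .
\]
For $\Lambda$ with diagonal entries in $\{0,1\}$, the left side runs through the principal minors of $W$. So $W$ is a $P$-matrix, and its size is polynomial for fixed $d$.
\end{proof}

\section{Conclusion}

Fixed points of $\ell_1$-nonexpansive self-maps of a cube can be approximated, in the sense of a small residual, in deterministic polynomial time. Through the modulus equation, this gives a polynomial-time method for the ICP with an $H_+$-matrix under \eqref{H1} and \eqref{H2}, and it places ARRIVAL in $\mathsf{P}$. For regular pairs with a bounded number of nonzero entries in each row of $\Psi$, the nonlinear implicit problem reduces to the $P$-matrix LCP.

The last result is a reduction and does not give a polynomial-time algorithm for that LCP. We do not know whether it extends to dense $\Psi$. The exponents in Theorem \ref{main} have not been optimized, and we make no claim about practical speed.

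\end{document}
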